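# Analog Associative Memory via Self-Correcting Continuous Attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

A *continuous attractor* is a continuum of steady states in which a neural network holds a real-valued message. After a disturbance, such a network normally returns to the attractor at a different point. We show that threshold-linear networks with exactly tuned weights can avoid this loss when the disturbance is sparse. Every subspace of $\mathbb R^n$ with the null-space property of order $k$ can be stored in $10n+1$ neurons so that, after any $k$ neurons are reset to arbitrary rates, the state converges to exactly the original message. Hidden neurons may be among those reset. Any compact, exponentially attracting set of steady states of a threshold-linear network can likewise be protected against errors in a constant fraction of the neurons, at a constant-factor cost in size. We also find the limiting capacity. An attractor that corrects even one error among $N$ neurons has dimension less than $N/2$, and for every $\varepsilon>0$ dimension $(1/2-\varepsilon)N$ is attainable with $\Omega_\varepsilon(N)$ errors. With symmetric weights, only finitely many states can be protected.

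## 1 Introduction

The classical picture of an associative memory is a dynamical system whose steady states are the stored messages. A query is the initial state, and recall is the relaxation that follows. No copy of the query is kept, and there is no decoder outside the network.

For discrete messages this picture has been realized many times. Hopfield's network [11] does so for binary patterns, and later constructions store super-polynomially [9] or exponentially [5] many robust states. Threshold-linear networks [7, 8] obey the standard firing-rate equation

$$\dot{\mathbf u}=-\mathbf u+[\mathbf W\mathbf u+\mathbf b]_+,\qquad \mathbf u\in\mathbb R_{\ge0}^N, \tag{1}$$

and can also hold real-valued messages, in a continuum of steady states [19]. Such memories are regarded as fragile, because the part of a disturbance that lies along the continuum persists [4]. Known remedies discretize the continuum [15] or use a code that makes the resulting error small [21].

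A different line of work stores a linear subspace by learning the constraints that it satisfies [12, 16, 17]. Mazumdar and Rawat [16] observed that recall is then a sparse recovery problem. It can be solved exactly, for errors of any size, when the subspace has the null-space property. Their recall procedure, like the continuous-time solver of [18], keeps the input fixed while it computes. The stored state is not itself repaired by an autonomous flow.

We ask whether the dynamics (1) can perform this repair. The obvious attempt subtracts the running error estimate from the state. But an unfinished estimate is wrong on clean coordinates. Writing it back spreads the error, and the error can then acquire a component in the subspace, which no constraint detects. If the estimate were instantaneous and reliable there would be no difficulty: three copies of a number can flow to their median, in the spirit of [22]. In (1), every nonlinear operation lags behind its input and is performed by a neuron that may be corrupted.

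### 1.1 Results and techniques

We call an attractor *$k$-correcting* if the network returns to exactly the same steady state after any $k$ neurons are reset (Definition 1).

**Theorem 1** (Learned subspaces). *Let $\mathcal M\subseteq\mathbb R^n$ be a subspace with the $(k,\alpha)$ null-space property. There is a network (1) with $10n+1$ neurons whose steady states are exactly*
$$\mathbf u_{\mathbf x}=([\mathbf x]_+,[-\mathbf x]_+,\mathbf 0),\qquad \mathbf x\in\mathcal M,$$
*and these form a $k$-correcting attractor. More precisely, for some $C=(2n/(1-\alpha))^{O(1)}$, every trajectory has a limit $\mathbf u_{\mathbf x_\infty}$, and for every $\mathbf x\in\mathcal M$ and every set $\mathcal K$ of at most $k$ neurons,*
$$\|\mathbf u(t)-\mathbf u_{\mathbf x_\infty}\|\le Ce^{-t/C}\|\mathbf u(0)-\mathbf u_{\mathbf x}\|,\qquad 
\|\mathbf x_\infty-\mathbf x\|_1\le C\,\|(\mathbf u(0)-\mathbf u_{\mathbf x})_{\mathcal K^c}\|_1. \tag{2}$$
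*The weights are at most $C$ in magnitude and are explicit functions of $n$, $\alpha$ and the orthogonal projector onto $\mathcal M$.*

For the Gaussian datasets of [16], both the dimension and $k$ can be proportional to the number of neurons (Prop. 2).

**Theorem 2** (Capacity).

*(a) If a network (1) with $N$ neurons has a $k$-correcting attractor of dimension $r$, where $k,r\ge1$, then $r\le (N-1)/2-k$.*

*(b) For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $N$, some network (1) with $N$ neurons has a $\lfloor\delta N\rfloor$-correcting attractor of dimension at least $(1/2-\varepsilon)N$.*

Thus for $1\le k=o(N)$ the largest possible dimension is $(1/2-o(1))N$. A real linear code with an external decoder reaches $N-2k$, so self-repair costs a factor of two.

The method also protects attractors of other shapes, such as rings and tori.

**Theorem 3** (General attractors). *Let $\mathcal P\subset\mathbb R^r$ be a compact set of steady states of $\dot{\mathbf x}=f(\mathbf x)=-\mathbf x+[\mathbf W_0\mathbf x+\mathbf b_0]_+$. Suppose that, for some $C_0$, all trajectories starting in a neighborhood of $\mathcal P$ in $\mathbb R^r$ satisfy*
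$$\operatorname{dist}(\mathbf x(t),\mathcal P)\le C_0e^{-t/C_0}\operatorname{dist}(\mathbf x(0),\mathcal P).$$
*Then for every $n\ge2r$ some network (1) with $O(n)$ neurons has a $\lfloor\delta n\rfloor$-correcting attractor that a linear readout maps homeomorphically onto $\mathcal P$. Here $\delta>0$ and the constant in $O(n)$ are absolute.*

The closest earlier results are [16], where recall is exact and real-valued but the input is held fixed, and [5], where the network repairs its own state but the messages are binary. We know of no earlier network (1) that exactly corrects a linear number of errors on a continuum of states.

The proofs are arranged as follows. 1) In Sec. 3 we show that every stored dimension needs a silent neuron of its own, which gives Theorem 2(a). We also show why symmetric and smooth networks fail. 2) In Sec. 4 we introduce the main device: neurons that detect change in the error estimate and veto all repair until it has settled. 3) In Sec. 5 we apply it to a sparse recovery circuit and obtain Theorems 1 and 3. 4) In Sec. 6 we reduce the overhead to about one neuron per coordinate and obtain Theorem 2(b).

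The results have limits. The weights are exact and include self-connections. Errors occur at a single instant. Dense noise is controlled by (2), but it is not removed. The exponent in $C$ is large, and Theorems 2(b) and 3 give no bound on the weights or on the time constant. The exact tradeoff at a fixed ratio $k/N>0$ remains open.

## 2 Definitions and preliminaries

**Notation:** Vectors and matrices are in boldface, and $[\cdot]_+$ is the entrywise positive part. An unmarked norm is the Euclidean or operator norm. We write $\mathbf v_S$ for the restriction of $\mathbf v$ to $S$, and
$$\mathcal F[f](t)=\int_0^te^{-(t-t')}f(t')\,dt'.$$
Time derivatives of Lipschitz functions are understood almost everywhere, and directional derivatives are upper Dini derivatives. Solutions of (1) are unique and remain nonnegative.

**Definition 1** (Self-correcting attractor). A set $\mathcal A$ of steady states of (1) is a *$k$-correcting attractor* if each $\mathbf u^*\in\mathcal A$ has the following properties.

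1. It is Lyapunov stable, and every trajectory starting close enough to it converges to a point of $\mathcal A$.
2. Every trajectory whose initial state in $\mathbb R^N_{\ge0}$ differs from $\mathbf u^*$ in at most $k$ coordinates converges to $\mathbf u^*$.

The *dimension* of $\mathcal A$ is the largest $r$ such that $\mathcal A$ contains a continuous one-to-one image of $[0,1]^r$.

**Definition 2** (Null-space property). A subspace $\mathcal M$ has the $(k,\alpha)$ *null-space property*, $0\le\alpha<1$, if $\|\mathbf v_S\|_1\le\alpha\|\mathbf v_{S^c}\|_1$ whenever $\mathbf v\in\mathcal M$ and $|S|\le k$.

**Proposition 1.** *Suppose $\mathbf B$ has orthonormal rows and its kernel has the $(k,\alpha)$ null-space property. For all $\mathbf v\in\mathbb R^n$ and $|S|\le k$,*
$$\|\mathbf v_S\|_1\le\alpha\|\mathbf v_{S^c}\|_1+\sqrt n\,\|\mathbf B\mathbf v\|.$$

This follows by applying Definition 2 to $\mathbf v-\mathbf B^T\mathbf B\mathbf v$.

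**Proposition 2** (Kashin's theorem [13]). *For each $\rho<1$ there is $C_\rho$ such that a uniformly random subspace of dimension $\lfloor\rho n\rfloor$ satisfies $\|\mathbf v\|\le C_\rho\|\mathbf v\|_1/\sqrt n$ for all its vectors, with probability tending to one.*

By Cauchy–Schwarz, such a subspace has the $(\lfloor\delta n\rfloor,1/2)$ null-space property with $\delta=(3C_\rho)^{-2}$.

**Proposition 3** (Lossless expanders; see [10]). *Given $\varepsilon,\xi>0$, there are $d,D$ and $\delta>0$ with the following property. For all large $n_0$ there is a bipartite graph with $n_0$ left vertices of degree $d$, and at most $\varepsilon n_0$ right vertices of degree at most $D$, in which $|\mathcal N(S)|\ge(1-\xi)d|S|$ for every left set with $|S|\le\delta n_0$.*

We use this through the collision bound of [1]. Give the left vertices weights $x_b\ge0$, at most $\delta n_0$ of them nonzero. Call one heaviest neighbor of each right vertex its *leader*. The leaders have total weight $\int_0^\infty|\mathcal N(\{b:x_b>t\})|\,dt\ge(1-\xi)d\sum_bx_b$. Hence
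$$\sum_a\ \sum_{b\in\mathcal N(a),\ b\text{ not the leader of }a}x_b\ \le\ \xi d\sum_bx_b. \tag{3}$$

## 3 Properties of self-correcting attractors

### 3.1 The dimension bound

The argument is related to Brammer's test for controllability with nonnegative inputs [3].

*Proof of Theorem 2(a):* In an embedded $r$-cube in $\mathcal A$, choose a point $\mathbf u^*$ whose support $I$ is largest, and let $Z=I^c$. By continuity, a small $r$-dimensional patch around $\mathbf u^*$ has the same support. Its points satisfy $(\mathbf W_{II}-\mathbf I)\mathbf u_I=-\mathbf b_I$. By invariance of domain, the kernel of $\mathbf W_{II}-\mathbf I$ has dimension at least $r$, and so does its left kernel.

Suppose $|Z|\le r$. On the left kernel, the map $\mathbf v\mapsto\mathbf v^T\mathbf W_{IZ}$ is either non-injective or bijective. In both cases some nonzero $\mathbf v$ in the left kernel has $\mathbf v^T\mathbf W_{IZ}\ge\mathbf 0$. Near $\mathbf u^*$ all neurons of $I$ have positive input, so there
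$$\tfrac{d}{dt}\,\mathbf v^T\mathbf u_I=\mathbf v^T\mathbf W_{IZ}\mathbf u_Z\ge0 .$$
Change one neuron with $v_i\ne0$ slightly, in the direction that increases $\mathbf v^T\mathbf u_I$. By stability the trajectory stays near $\mathbf u^*$, so it cannot return to $\mathbf u^*$. Therefore $|Z|\ge r+1$.

Distinct points of $\mathcal A$ differ in more than $2k$ coordinates, since otherwise some state would have to converge to both. Deleting $2k$ coordinates of $I$ is thus one-to-one on the patch, and $|I|\ge r+2k$. Adding the two bounds gives $N\ge2r+2k+1$. $\square$

### 3.2 Symmetric and smooth networks

**Proposition 4.** *(a) If $\mathbf W$ is symmetric, a $1$-correcting attractor of (1) has at most $3^N$ points.*

*(b) Let $\mathbf u^*$ be a steady state of a $C^1$ vector field. Suppose $\|\mathbf u(t)-\mathbf u^*\|\le Ce^{-t/C}\|\mathbf u(0)-\mathbf u^*\|$ for all small perturbations of a single coordinate. Then $\mathbf u^*$ is an isolated steady state.*

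*Proof:* (a) Suppose two stored states $\mathbf u^*$ and $\mathbf u^*+\mathbf v$ have the same pattern of positive, zero and negative inputs. Then $\mathbf v$ is supported on the neurons with positive input, and $(\mathbf W-\mathbf I)\mathbf v$ is supported on those with negative input. Perturb one neuron with $v_i\neq0$ slightly. By stability, strict signs of inputs persist, so the neurons with negative input stay at zero. By symmetry,
$$\tfrac d{dt}\mathbf v^T\mathbf u=\langle(\mathbf W-\mathbf I)\mathbf v,\ \mathbf u-\mathbf u^*\rangle=0 .$$
Thus the trajectory does not return to $\mathbf u^*$, a contradiction.

(b) Let $\mathbf M$ be the Jacobian at $\mathbf u^*$. Differentiating the flow along each coordinate shows that every column of $e^{t\mathbf M}$ tends to zero. So $\mathbf M$ is invertible, and the inverse function theorem applies. $\square$

## 4 Building the network: repair under a veto

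A *controller* consists of matrices $\mathbf A,\mathbf E,\mathbf R,\mathbf J$ and a vector $\mathbf b_1$, with $\|\mathbf A\|<1$. For $\mathbf y\in\mathbb R^n$ it defines $\mathbf z^*(\mathbf y)\in\mathbb R^q$ and $\mathbf c^*(\mathbf y)\in\mathbb R^p$ by
$$\mathbf z^*=[\mathbf A\mathbf z^*+\mathbf E\mathbf y+\mathbf b_1]_+,\qquad \mathbf c^*=[\mathbf R\mathbf z^*]_+ .$$
The fixed point is unique, and $\mathbf J\mathbf c^*\in\mathbb R^n$ is the correction we wish to subtract from $\mathbf y$. Every feedforward rectifier circuit can serve as $\mathbf z^*$. Its matrix $\mathbf A$ is strictly triangular, and rescaling the neurons makes $\|\mathbf A\|\le1/2$ without changing $\mathbf c^*$ or the sign pattern of $\mathbf R$.

Let $\Lambda\ge2$ be an upper bound on $n,p,q,\|\mathbf E\|,\|\mathbf R\|,\|\mathbf J\|$ and $(1-\|\mathbf A\|)^{-1}$. Put $K=180\Lambda^4$, and let $\gamma\in(0,1]$. The network has $3q+p+1$ hidden neurons:
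$$\begin{aligned}
\dot{\mathbf z}&=-\mathbf z+[\mathbf A\mathbf z+\mathbf E\mathbf y+\mathbf b_1]_+ &&\text{(estimate)}\\
\dot{\mathbf w}&=-\mathbf w+[\mathbf z]_+ &&\text{(delayed copy)}\\
\dot{\mathbf h}&=-\mathbf h+[\mathbf z-\mathbf w]_+ &&\text{(change detectors)}\\
\dot h_0&=-h_0+[\gamma\mathbf 1^T\mathbf c-\mathbf 1^T(\mathbf z-\mathbf w)]_+ &&\\
\dot{\mathbf c}&=-\mathbf c+[\mathbf R\mathbf w-\Theta\mathbf 1]_+ &&\text{(repair)}
\end{aligned} \tag{4}$$
The *veto* is the linear function $\Theta=K(2\cdot\mathbf 1^T\mathbf h+h_0)$.

The vector $\mathbf y$ is held by visible neurons in one of two ways.

- **Pairs:** $\mathbf y=\mathbf y^+-\mathbf y^-$, with $\dot{\mathbf y}^\pm=-\mathbf y^\pm+[\pm(\mathbf y-\gamma\mathbf J\mathbf c)]_+$. Then $\dot{\mathbf y}=-\gamma\mathbf J\mathbf c$.
- **Single neurons:** $\dot{\mathbf y}=-\mathbf y+[\mathbf y-\gamma\mathbf J\mathbf c]_+=-\min(\mathbf y,\gamma\mathbf J\mathbf c)$, with $\mathbf y\ge\mathbf 0$.

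Either way the whole system has the form (1), and $\|\dot{\mathbf y}\|\le\gamma\Lambda\|\mathbf c\|_1$. If $\mathbf c^*(\mathbf x)=\mathbf 0$, there is a steady state $\mathbf u_{\mathbf x}$ with $\mathbf y=\mathbf x$, with $\mathbf z=\mathbf w=\mathbf z^*(\mathbf x)$, and with the other hidden neurons silent.

### 4.1 The veto prevents false repairs

**Lemma 1.** *From any initial state, every repair neuron $j$ satisfies*
$$(\mathbf R\mathbf w(t))_j-\tfrac12\Theta(t)\le([\mathbf R]_+\mathbf w(0))_j+\begin{cases}0,&t\le1,\\ \mathcal F[(\mathbf R\mathbf z^*(\mathbf y))_j](t),&t>1.\end{cases}$$

*Proof:* We have $\dot{\mathbf w}=\mathbf z-\mathbf w$ and $2[x]_+-x=|x|$. Since initial rates are nonnegative, (4) gives
$$\Theta\ge K\,\mathcal F\big[\|\dot{\mathbf w}\|_1+\gamma\|\mathbf c\|_1\big]. \tag{5}$$
For $t\le1$ we have $(\mathbf R\mathbf w(t))_j\le([\mathbf R]_+\mathbf w(0))_j+\Lambda\int_0^t\|\dot{\mathbf w}\|_1$. By (5) the last term is at most $\Theta/2$.

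For later times we show that the detectors also control $\dot{\mathbf z}$. Note that
$$\dot{\mathbf z}=\dot{\mathbf w}+\ddot{\mathbf w},\qquad\|\ddot{\mathbf z}\|\le2\|\dot{\mathbf z}\|+\Lambda\|\dot{\mathbf y}\|.$$
Take an interval $I$ of length $\lambda\in[1/8,1/4]$, and let $\varphi$ be the tent function on $I$ with integral one. Integration by parts gives
$$\Big\|\int\varphi\,\dot{\mathbf z}\Big\|=\Big\|\int(\varphi-\dot\varphi)\,\dot{\mathbf w}\Big\|\le\Big(\frac2\lambda+\frac4{\lambda^2}\Big)\int_I\|\dot{\mathbf w}\|.$$
At every point of $I$, the vector $\dot{\mathbf z}$ is within $\int_I\|\ddot{\mathbf z}\|$ of this average. Integrating over $I$,
$$(1-2\lambda)\int_I\|\dot{\mathbf z}\|\le34\int_I\|\dot{\mathbf w}\|+\lambda\Lambda\int_I\|\dot{\mathbf y}\|.$$
For $t\ge1$, partition $[0,t]$ into such intervals. The kernel of $\mathcal F$ varies by a factor of at most $e^{1/4}$ on each, so
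$$\mathcal F[\|\dot{\mathbf z}\|]\le90\,\mathcal F[\|\dot{\mathbf w}\|]+\Lambda\,\mathcal F[\|\dot{\mathbf y}\|]\le\Theta/(2\Lambda^2). \tag{6}$$

The contraction property gives $\|\mathbf z-\mathbf z^*(\mathbf y)\|\le\Lambda\|\dot{\mathbf z}\|$. Substitute this and (6) into $\mathbf R\mathbf w(t)=e^{-t}\mathbf R\mathbf w(0)+\mathcal F[\mathbf R\mathbf z](t)$. $\square$

**Corollary 1** (Confinement). *Let $\mathcal J$ be a set of repair neurons with $c_j(0)=([\mathbf R]_+\mathbf w(0))_j=0$ for $j\in\mathcal J$. Suppose that, when these neurons are held at zero, $(\mathbf R\mathbf z^*(\mathbf y(t)))_j\le0$ for all $t$ and all $j\in\mathcal J$. Then they remain at zero in the unmodified network.*

*Proof:* The proof of Lemma 1 does not use the equation for $\mathbf c$, so it applies to the modified system. It shows that the inputs to $\mathcal J$ are never positive. The modified trajectory therefore solves (4), and solutions are unique. $\square$

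### 4.2 The veto permits true repairs

Let $\dot{\mathbf y}^*$ be the velocity obtained by substituting $\mathbf c^*(\mathbf y)$ for $\mathbf c$. A $\Lambda$-Lipschitz function $\Phi\ge0$ *certifies descent at* $\mathbf y$ if $\|\mathbf c^*(\mathbf y)\|\le\Lambda\Phi(\mathbf y)$ and, for all $\gamma\in(0,1]$, its derivative along $\dot{\mathbf y}^*$ is at most $-\gamma\Phi(\mathbf y)/\Lambda$.

The next lemma is a two-time-scale estimate of a standard kind [14]. Put
$$X=\Phi(\mathbf y)+\|(\mathbf z-\mathbf z^*,\ \mathbf w-\mathbf z^*,\ \mathbf h,\ h_0,\ \mathbf c)\|.$$

**Lemma 2.** *There are $\gamma=\Lambda^{-O(1)}$ and $C=\Lambda^{O(1)}$, depending only on $\Lambda$, such that*
$$X(t)+\|\dot{\mathbf y}(t)\|\le Ce^{-t/C}X(0)$$
*for as long as $\Phi$ certifies descent along the trajectory.*

*Proof:* Let $\xi_1=\|\mathbf z-\mathbf z^*\|$, $\xi_2=\|\mathbf w-\mathbf z^*\|$, $\xi_3=\Theta$ and $\xi_4=\|\mathbf c-\mathbf c^*\|$. The maps $\mathbf z^*$ and $\mathbf c^*$ are $\Lambda^3$-Lipschitz in $\mathbf y$. So (4) gives
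$$\dot\xi_i\le-\xi_i/\Lambda+C_1\sum_{l<i}\xi_l+C_1\gamma\|\mathbf c\|,$$
where $1\le C_1=\Lambda^{O(1)}$ does not depend on $\gamma$.

Set $\Xi=\sum_i(6\Lambda C_1)^{4-i}\xi_i$. We have $\|\mathbf c\|\le\Lambda\Phi+\Xi$ and $\|\dot{\mathbf y}-\dot{\mathbf y}^*\|\le\gamma\Lambda\Xi$. Hence, for some $\Lambda\le C_2=\Lambda^{O(1)}$,
$$\dot\Xi\le-\frac{\Xi}{2\Lambda}+C_2\gamma(\Phi+\Xi),\qquad\dot\Phi\le-\frac{\gamma\Phi}{\Lambda}+C_2\gamma\Xi .$$
Take $\sqrt\gamma=1/(8\Lambda C_2)$. Then $\Phi+\sqrt\gamma\,\Xi$ decays at rate at least $\gamma/(2\Lambda)$. This quantity is within a factor $\Lambda^{O(1)}$ of $X$, and $\|\dot{\mathbf y}\|\le\Lambda X$. $\square$

We always use this $\gamma$. Two consequences will be needed.

- If descent is certified for all time, the state converges exponentially to some $\mathbf u_{\mathbf x}$ with $\Phi(\mathbf x)=0$. For pairs, note that $\mathbf y^\pm$ are filters of exponentially convergent inputs.
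- If descent is certified in a neighborhood of a zero $\mathbf x$ of $\Phi$, then $\mathbf u_{\mathbf x}$ is stable and nearby trajectories converge to such states. Indeed, $\mathbf y$ moves a total distance of at most $C^2X(0)$, so it cannot leave the neighborhood.

## 5 Recall via the network's own dynamics

### 5.1 Subspaces with the null-space property

The learning phase computes a matrix $\mathbf B$ with orthonormal rows and kernel $\mathcal M$. We use visible pairs, and set
$$\mathbf s=\mathbf B\mathbf y,\qquad \mathbf J=[\mathbf I,\,-\mathbf I],\qquad\beta=\frac1{8n},\qquad\eta=\frac1n\Big(\frac{\beta(1-\alpha)}{28}\Big)^2 .$$
Let $\mathbf z^*\in\mathbb R_{\ge0}^{2n}$ minimize
$$\|\mathbf B\mathbf J\mathbf z-\mathbf s\|^2+\eta(\mathbf 1^T\mathbf z)^2+\eta^2\|\mathbf z\|^2. \tag{7}$$
Squaring the $\ell_1$ penalty makes the problem scale invariant. The optimality condition for (7) is the controller equation with
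$$\mathbf A=\mathbf I-\tfrac14\big(\mathbf J^T\mathbf B^T\mathbf B\mathbf J+\eta\mathbf 1\mathbf 1^T+\eta^2\mathbf I\big),\qquad\mathbf E=\tfrac14\mathbf J^T\mathbf B^T\mathbf B,\qquad\mathbf b_1=\mathbf 0 .$$
Here $\|\mathbf A\|\le1-\eta^2/4$. Finally let $\mathbf R=\mathbf I-\beta\mathbf 1\mathbf 1^T$.

We may take $\Lambda=4/\eta^2$. There are $10n+1$ neurons, and each one except $h_0$ belongs to a coordinate $i\in[n]$.

**Lemma 3.** *For all $\mathbf y$, we have $\|\mathbf c^*\|\le2\sqrt n\|\mathbf s\|$ and $\|\mathbf B\mathbf J\mathbf c^*-\mathbf s\|\le\|\mathbf s\|/2$. If $\mathbf s=\mathbf B\mathbf e$, $|S|\le k$, and $j$ belongs to a coordinate outside $S$, then*
$$(\mathbf R\mathbf z^*)_j\le\frac{9\|\mathbf e_{S^c}\|_1}{1-\alpha}-\frac\beta2\|\mathbf e\|_1. \tag{8}$$

*Proof:* Let $\hat{\mathbf e}=\mathbf J\mathbf z^*$. At the optimum, at most one of the two entries of $\mathbf z^*$ for each coordinate is nonzero. Thus $\mathbf 1^T\mathbf z^*=\|\hat{\mathbf e}\|_1$, and $\mathbf J\mathbf c^*$ is the soft thresholding of $\hat{\mathbf e}$ at level $\beta\|\hat{\mathbf e}\|_1$.

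For any $\mathbf e$ with $\mathbf B\mathbf e=\mathbf s$, comparison with $\mathbf z=([\mathbf e]_+,[-\mathbf e]_+)$ in (7) gives
$$\|\hat{\mathbf e}\|_1\le(1+\eta)\|\mathbf e\|_1,\qquad\|\mathbf B\hat{\mathbf e}-\mathbf s\|\le\sqrt{2\eta}\,\|\mathbf e\|_1. \tag{9}$$
Taking $\mathbf e=\mathbf B^T\mathbf s$ yields $\|\hat{\mathbf e}\|_1\le2\sqrt n\|\mathbf s\|$ and $\|\mathbf B\hat{\mathbf e}-\mathbf s\|\le\|\mathbf s\|/4$. Thresholding moves $\hat{\mathbf e}$ by at most $\beta\sqrt n\|\hat{\mathbf e}\|_1\le\|\mathbf s\|/4$. This proves the first two claims.

For (8), put $\mathbf v=\hat{\mathbf e}-\mathbf e$. By (9) and Prop. 1,
$$\|\mathbf v_{S^c}\|_1\le\|\mathbf v_S\|_1+2\|\mathbf e_{S^c}\|_1+\eta\|\mathbf e\|_1,\qquad\|\mathbf v_S\|_1\le\alpha\|\mathbf v_{S^c}\|_1+\sqrt{2\eta n}\,\|\mathbf e\|_1 .$$
Combining these,
$$\|\mathbf v\|_1\le\frac{4\|\mathbf e_{S^c}\|_1+7\sqrt{\eta n}\,\|\mathbf e\|_1}{1-\alpha}=\frac{4\|\mathbf e_{S^c}\|_1}{1-\alpha}+\frac\beta4\|\mathbf e\|_1 .$$
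If $j$ belongs to $i\notin S$, then
$$(\mathbf R\mathbf z^*)_j\le|\hat e_i|-\beta\|\hat{\mathbf e}\|_1\le\|\mathbf e_{S^c}\|_1+2\|\mathbf v\|_1-\beta\|\mathbf e\|_1,$$
and (8) follows. $\square$

*Proof of Theorem 1:* By Lemma 3, $\Phi=\|\mathbf B\mathbf y\|$ certifies descent everywhere. Lemma 2 gives the first bound in (2). In particular, the states $\mathbf u_{\mathbf x}$ are stable and are the only steady states.

For the second bound, fix any $\nu>\|(\mathbf u(0)-\mathbf u_{\mathbf x})_{\mathcal K^c}\|_1$. Let $S$ be the set of coordinates that own a neuron of $\mathcal K$. Let $\mathcal J$ be the set of repair neurons of the other coordinates. Put
$$\mathbf e=\mathbf y-\mathbf x,\qquad L=\|\mathbf e_{S^c}\|_1+\gamma\sum_{j\in\mathcal J}c_j,\qquad Y=\beta\mathcal F[\|\mathbf e\|_1]+\Theta .$$
Then $L(0)\le\nu$ and $\dot L\le\gamma\sum_{j\in\mathcal J}[(\mathbf R\mathbf w)_j-\Theta]_+$. Since $[\mathbf R]_+=(1-\beta)\mathbf I$, Lemma 1 gives $L\le2\nu$ on $[0,1]$. For $t>1$ and $j\in\mathcal J$, Lemma 1 and (8) give
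$$(\mathbf R\mathbf w)_j-\Theta\le\nu+\frac{9}{1-\alpha}\sup_{[0,t]}L-\frac Y2 .$$

Let $t_*$ be the first time $t\ge1$ at which $Y\le56\nu/(1-\alpha)$. Between times $1$ and $t_*$, the right side is nonpositive as long as $\sup L\le3\nu$. So $L$ does not increase, and $L\le2\nu$ up to time $t_*$.

If $t_*=\infty$, then $\mathbf x_\infty-\mathbf x\in\mathcal M$ has $\ell_1$ norm at most $2\nu$ outside $S$. The null-space property bounds its full norm by $4\nu$.

If $t_*<\infty$, then by (5) and (6) there is a time $t'\in[t_*-1,t_*]$ at which
$$\|\mathbf e\|_1+\|\mathbf z-\mathbf w\|_1+\|\mathbf c\|_1+\|\dot{\mathbf z}\|\le\Lambda^{O(1)}\nu .$$
Also $\Theta(t')\le3\Theta(t_*)$, because $\dot\Theta\ge-\Theta$. Hence $X(t')\le\Lambda^{O(1)}\nu$. By Lemma 2, started at $t'$, the vector $\mathbf y$ subsequently moves by at most $\Lambda^{O(1)}\nu$.

In both cases $\|\mathbf x_\infty-\mathbf x\|_1\le\Lambda^{O(1)}\nu$. Letting $\nu$ decrease to its lower limit proves (2). When only the neurons of $\mathcal K$ are disturbed, (2) says that $\mathbf x_\infty=\mathbf x$. $\square$

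### 5.2 Attractors of other shapes

*Proof of Theorem 3:* By Prop. 2 there is an $n\times r$ matrix $\mathbf G$ with orthonormal columns whose range $\mathcal M$ has the $(k,1/2)$ null-space property, where $k=\lfloor\delta n\rfloor$. Take the controller of Sec. 5.1 for $\mathcal M$. Add a feedforward circuit of $O(n)$ neurons whose $2n$ outputs are
$$\lambda\big[\mp(\mathbf Gf(\mathbf G^T\mathbf y))_i-M\|\mathbf s\|_1\big]_+,\qquad M=\sqrt n\operatorname{Lip}(f).$$
Each output drives one new repair neuron, which acts on coordinate $i$ with sign $\pm$. The new part of $\mathbf J\mathbf c^*$ is
$$-\lambda\mathbf Gf(\mathbf G^T\mathbf y)+O(\lambda\|\mathbf s\|),$$
where the implied constant may depend on $n$ and $f$. Since $\mathbf B\mathbf G=\mathbf 0$, for small $\lambda>0$ the derivative of $\|\mathbf s\|$ along $\dot{\mathbf y}^*$ is at most $-\gamma\|\mathbf s\|/4$. Moreover
$$\mathbf G^T\dot{\mathbf y}^*=\gamma\lambda f(\mathbf G^T\mathbf y)+O(\gamma\|\mathbf s\|).$$
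The stored states are $\mathbf u_{\mathbf G\mathbf x}$ for $\mathbf x\in\mathcal P$, and the readout is $\mathbf G^T\mathbf y$.

*Attraction.* Let $\phi_t$ be the flow of $f$. Choose $T>0$ with $C_0e^{-T/C_0}\le1/2$, and put
$$\Phi_0(\mathbf x)=\int_0^T\operatorname{dist}(\phi_t\mathbf x,\mathcal P)\,dt .$$
This function is Lipschitz. It is comparable to $\operatorname{dist}(\mathbf x,\mathcal P)$ by Grönwall's inequality. Near $\mathcal P$, its derivative along $f$ is at most $-\operatorname{dist}(\mathbf x,\mathcal P)/2$. So for large $M'$ and $\Lambda$, the function $\Phi_0(\mathbf G^T\mathbf y)+M'\|\mathbf s\|$ certifies descent near its zero set $\mathbf G\mathcal P$. This gives the first property in Definition 1.

*Correction.* Reset $k$ neurons of $\mathbf u_{\mathbf G\mathbf x}$. Let $S$ consist of the coordinates for which a visible neuron, a repair neuron, or a delayed copy exciting a repair neuron was reset. Each reset neuron accounts for at most one coordinate, so $|S|\le k$. All delayed copies that excite repair neurons are silent in $\mathbf u_{\mathbf G\mathbf x}$.

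Hold the repair neurons outside $S$ at zero. Then $\mathbf e=\mathbf y-\mathbf G\mathbf x$ stays supported on $S$, and Prop. 1 gives $\|\mathbf e\|_1\le\sqrt n\|\mathbf s\|$. Since $f(\mathbf x)=\mathbf 0$, the new outputs of $\mathbf z^*$ all vanish. Together with (8), this shows that Corollary 1 applies. Along this trajectory $\Phi=\|\mathbf s\|$ certifies descent, so $\mathbf s\to\mathbf 0$ and hence $\mathbf e\to\mathbf 0$. $\square$

## 6 Datasets that approach the capacity

For Theorem 2(b) we can afford one visible neuron and one repair neuron per coordinate, and only $O(\varepsilon n)$ other neurons. We therefore decide where to repair for whole blocks of coordinates at once.

### 6.1 The dataset

Take the graph of Prop. 3 with $\xi=1/12$. Call its left vertices *blocks* and its right vertices *checks*. Each block holds $\ell$ coordinates, where $\ell$ is a constant chosen at the end, and $n=\ell n_0$. Define
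$$(\mathbf B\mathbf e)_a=\sum_{b\in\mathcal N(a)}\mathbf e_b\in\mathbb R^\ell,\qquad\mathbf s=\mathbf B(\mathbf y-\mathbf 1).$$
The matrix $\mathbf B$ has $m\le\varepsilon n$ rows. The dataset $\mathcal M=\{\mathbf y>\mathbf 0:\mathbf s=\mathbf 0\}$ has dimension at least $(1-\varepsilon)n$. By (3), any $\mathbf e$ supported on at most $\delta n_0$ blocks satisfies
$$\tfrac56d\|\mathbf e\|_1\le\|\mathbf B\mathbf e\|_1\le d\|\mathbf e\|_1. \tag{10}$$

### 6.2 Finding the blocks to repair

As in expander decoding [20, 2], consider the gain from subtracting $\mathbf v\in\mathbb R^\ell$ from block $b$:
$$\operatorname{gain}_b(\mathbf v)=\sum_{a\in\mathcal N(b)}\big(\|\mathbf s_a\|_1-\|\mathbf s_a-\mathbf v\|_1\big).$$
Evaluating this at each $\mathbf v=\mathbf s_{a'}$ would take too many neurons. We compute a lower bound instead, by a variant of the count-min sketch [6].

An *item* is a triple $\iota=(b,a,a')$ with $a,a'\in\mathcal N(b)$. Put $\boldsymbol\Delta_\iota=\mathbf s_a-\mathbf s_{a'}$ and $U_\iota=\|\mathbf s_a\|_1+\|\mathbf s_{a'}\|_1$. Use Prop. 3 again, with $\xi_1=1/(24dD)$, to join the $d^2n_0$ items to at most $\varepsilon n_0$ *buckets* $Q$. Define
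$$V_\iota=\min\Big\{U_\iota,\ \min_{Q\ni\iota}\Big(\Big\|\sum_{\iota'\in Q}\boldsymbol\Delta_{\iota'}\Big\|_1+\sum_{\iota'\in Q\setminus\{\iota\}}U_{\iota'}\Big)\Big\},$$
$$\Gamma_b=\max_{a'\in\mathcal N(b)}\Big[\sum_{a\in\mathcal N(b)}\big(\|\mathbf s_a\|_1-V_{(b,a,a')}\big)\Big]_+ .$$

**Lemma 4.** *(a) Always $\Gamma_b\le\max_{a'\in\mathcal N(b)}[\operatorname{gain}_b(\mathbf s_{a'})]_+$. In particular, $\Gamma_b=0$ if $\mathbf s_a=\mathbf 0$ for at least half of the checks of $b$.*

*(b) There is $\delta_*\in(0,\delta]$, depending only on $\varepsilon$, with the following property. If $\mathbf s=\mathbf B\mathbf e$ and $\mathbf e$ is supported on at most $\delta_*n_0$ blocks, then*
$$\sum_b\min\{\Gamma_b,\operatorname{gain}_b(\mathbf e_b)\}\ge\|\mathbf s\|_1/4 .$$

*Proof:* (a) The triangle inequality gives $V_\iota\ge\|\boldsymbol\Delta_\iota\|_1$. In $\operatorname{gain}_b(\mathbf v)$, a zero check contributes $-\|\mathbf v\|_1$ and any other check contributes at most $\|\mathbf v\|_1$.

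(b) For small $\delta_*$, the weights $U_\iota$ are sparse enough for (3) to apply in the second graph. Consider the excess $V_\iota-\|\boldsymbol\Delta_\iota\|_1$. For the leader of a bucket it is at most twice the weight of the other items in that bucket. For every item it is at most $U_\iota$. Summing over buckets and dividing by the left degree,
$$\sum_\iota\big(V_\iota-\|\boldsymbol\Delta_\iota\|_1\big)\le3\xi_1\sum_\iota U_\iota\le6\xi_1dD\|\mathbf s\|_1=\|\mathbf s\|_1/4. \tag{11}$$

Next let $x_b=\|\mathbf e_b\|_1$ and $P_b=\sum_{a\in\mathcal N(b)}\min\{x_b,\|\mathbf s_a-\mathbf e_b\|_1\}$. For the leader of a check, $\|\mathbf s_a-\mathbf e_b\|_1$ is at most the weight of the other blocks in that check. So (3) gives $\sum_bP_b\le d\|\mathbf e\|_1/6$.

By the triangle inequality, $\operatorname{gain}_b(\mathbf e_b)\ge dx_b-2P_b$. If $dx_b>3P_b$, then some check $a'$ of $b$ has $\|\mathbf s_{a'}-\mathbf e_b\|_1\le P_b/d$. Since the gain is $d$-Lipschitz in $\ell_1$, it follows that $\operatorname{gain}_b(\mathbf s_{a'})\ge dx_b-3P_b$.

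Therefore $\Gamma_b$ and $\operatorname{gain}_b(\mathbf e_b)$ are both at least $dx_b-3P_b$ minus the total excess of the items of $b$. Now $\sum_b(dx_b-3P_b)\ge d\|\mathbf e\|_1/2\ge\|\mathbf s\|_1/2$, and (11) finishes the proof. $\square$

### 6.3 Repair in both directions with one neuron

Let $\tau=\eta\|\mathbf s\|_1$, where $\eta>0$ is now a new small parameter. Let $\boldsymbol\sigma$ be $\mathbf s$ clipped entrywise to $[-\tau,\tau]$, and let $\mathbf g=\mathbf B^T\boldsymbol\sigma$. Note that $|g_i|\le d\tau$. Block $b$ has the *gate*
$$\theta_b=\Gamma_b+\Big[\tfrac14\|\mathbf s\|_1-\sum_{b'}\Gamma_{b'}\Big]_+-d\tau .$$
The middle term opens all gates when too little gain is found. It is what removes dense perturbations.

Each coordinate $i$ of block $b$ has a repair neuron whose entry of $\mathbf R\mathbf z^*$ is $g_i+\theta_b$. The block has one further repair neuron, with entry $\theta_b$. Define $\mathbf J$ so that
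$$(\mathbf J\mathbf c^*)_i=[g_i+\theta_b]_+-[\theta_b]_+ .$$
This number always lies between $0$ and $g_i$. It equals $g_i$ when $\theta_b\ge d\tau$, and we then call the block *open*. We use single visible neurons.

Let $\psi(x,\tau)$ equal $|x|$ for $|x|\ge\tau$ and $(x^2+\tau^2)/(2\tau)$ otherwise. Let $\Phi(\mathbf y)$ be the sum of $\psi(\cdot,\tau)$ over the entries of $\mathbf s$. It is Lipschitz, and $\|\mathbf s\|_1\le\Phi\le2\|\mathbf s\|_1$ for small $\eta$.

**Lemma 5.** *For small enough $\eta$ and then large enough $\Lambda$, the function $\Phi$ certifies descent*

*(i) at every $\mathbf y=\mathbf x+\mathbf e\ge\mathbf 0$ with $\mathbf x\in\mathcal M$ and $\mathbf e$ supported on at most $\delta_*n_0$ blocks, and*

*(ii) in a neighborhood of every $\mathbf x\in\mathcal M$.*

*Proof:* The map $\mathbf c^*$ is Lipschitz in $\mathbf s$ and vanishes at $\mathbf s=\mathbf 0$. This gives the bound on $\|\mathbf c^*\|$, and we may assume $\mathbf s\ne\mathbf 0$. By convexity of $\psi(\cdot,\tau)$, and since $0\le\psi(x,\tau)-|x|\le\tau/2$,
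$$\langle\mathbf g_b,\mathbf v\rangle\ge\tau\big(\operatorname{gain}_b(\mathbf v)-d\ell\tau/2\big). \tag{12}$$

We claim that some coordinate $i$ in an open block has $|g_i|\ge\omega\tau$ and $g_i\le y_i$, where $\omega>0$ does not depend on $\eta$.

In case (i), Lemma 4(b) gives a block with both $\Gamma_b$ and $\operatorname{gain}_b(\mathbf e_b)$ at least $\|\mathbf s\|_1/(4n_0)$. For small $\eta$ this block is open, and by (12) it has a coordinate with $g_ie_i\ge\tau\|\mathbf s\|_1/(8n)$. By (10), $|e_i|\le2\|\mathbf s\|_1$, so $|g_i|\ge\tau/(16n)$. If $g_i<0$, then $g_i\le y_i$ trivially. If $g_i>0$, then
$$y_i\ge e_i\ge\|\mathbf s\|_1/(8nd)\ge d\tau\ge g_i .$$

In case (ii), $g_i\le y_i$ holds for all $i$ near $\mathbf x$, because $\mathbf x>\mathbf 0$. There are two possibilities.

- If $\sum_b\Gamma_b\ge\|\mathbf s\|_1/8$, some block has $\Gamma_b\ge\|\mathbf s\|_1/(8n_0)$ and is open. Lemma 4(a) and (12), with $\mathbf v=\mathbf s_{a'}$, give $\|\mathbf g_b\|_\infty\ge\tau/(16n_0)$.
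- Otherwise every block is open. Write $\mathbf s=\mathbf B\mathbf e'$ with $\|\mathbf e'\|_1\le C_{\mathbf B}\|\mathbf s\|_1$, where $C_{\mathbf B}$ depends only on $\mathbf B$. Then $\langle\mathbf g,\mathbf e'\rangle=\langle\boldsymbol\sigma,\mathbf s\rangle\ge\tau(\|\mathbf s\|_1-m\tau)$. Hence $\|\mathbf g\|_\infty\ge\tau/(2C_{\mathbf B})$.

This proves the claim.

Every coordinate satisfies $g_i\dot y_i^*\le0$ and $|\dot y_i^*|\le\gamma d\tau$. The coordinate in the claim has $\dot y^*_i=-\gamma g_i$. Since $0\le\partial_\tau\psi\le1/2$, the derivative of $\Phi$ along $\dot{\mathbf y}^*$ is at most
$$\frac{\langle\mathbf g,\dot{\mathbf y}^*\rangle}{\tau}+\frac{m\eta}2\|\mathbf B\dot{\mathbf y}^*\|_1\le-\gamma\tau\Big(\omega^2-\frac{mnd^2\eta}2\Big).$$
For small $\eta$ this is at most $-\gamma\omega^2\eta\,\Phi/4$. $\square$

*Proof of Theorem 2(b):* The controller is a feedforward circuit with the following neurons.

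- For each entry $s$ of $\mathbf s$, the four neurons $[\pm s]_+$ and $[\pm s-\tau]_+$. These number at most $4\varepsilon n$. The quantities $\|\mathbf s_a\|_1$, $\tau$ and $\boldsymbol\sigma$ are linear in them.
- At most $2\varepsilon n$ neurons for the norms of the bucket sums.
- $O_\varepsilon(n_0)$ neurons for the minima and maxima, and for $[\pm\theta_b]_+$. This number does not depend on $\ell$.

Choose $\ell=\ell(\varepsilon)$ large. Then $q\le7\varepsilon n$, and the network has
$$n+(n+n_0)+3q+1\le(2+23\varepsilon)n$$
neurons. The matrix $\mathbf R$ reads $\mathbf g$ from the first group and $\theta_b$ from $[\pm\theta_b]_+$. So each controller neuron is read by at most $D$ blocks.

The stored states are $\mathbf u_{\mathbf x}=(\mathbf x,\mathbf 0)$ for $\mathbf x\in\mathcal M$. Lemmas 2 and 5(ii) give the first property in Definition 1.

Now reset $k\le\delta_*n_0/(2D)$ neurons. Let $S_0$ be the set of blocks that contain a reset visible or repair neuron, or that read a reset neuron of $\mathbf w$. Then $|S_0|\le Dk$.

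Enlarge $S_0$ to a set $S$ by repeatedly adding any block that has more than $d/2$ checks adjacent to the current set. If $S_0$ is nonempty, the process stops before reaching size $2|S_0|$. Indeed, a set of that size would have at most $\frac32d|S_0|$ neighbors, contrary to expansion. Thus $|S|\le\delta_*n_0$.

Hold the repair neurons outside $S$ at zero, so that $\mathbf e=\mathbf y-\mathbf x$ stays supported on $S$. For $b\notin S$, Lemma 4(a) gives $\Gamma_b=0$, and Lemma 4(b) shows that the middle term of $\theta_b$ vanishes. Hence $\theta_b=-d\tau$, and all entries of $\mathbf R\mathbf z^*$ for that block are nonpositive. By Corollary 1, the error is confined to $S$ in the unmodified network as well. Lemmas 2 and 5(i) now show that $\mathbf s$ and the hidden neurons tend to zero, and (10) gives $\mathbf y\to\mathbf x$.

The number of errors corrected is $\Omega_\varepsilon(n)$, and the dimension per neuron is at least $(1-\varepsilon)/(2+23\varepsilon)$. Rescaling $\varepsilon$ and padding with disconnected neurons completes the proof. $\square$
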